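# A Short Convergence Proof for the Bi-Criteria Model of Stochastic Mixed Vector Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the bi-criteria model of Luo, Du and Zhang for stochastic mixed vector variational inequality problems. Their main convergence theorem says that, under Lipschitz and moment conditions, every accumulation point of global minimizers of the compact approximation problems is a global minimizer of the model. We prove it with one application of Fatou's lemma, using only that the regularized gap function is nonnegative and is a supremum of continuous functions. The proof needs continuous data but none of the Lipschitz or moment conditions, which serve only to make the objective finite. For continuous data and independent, identically distributed samples, the same two facts and an argument of Wald give the almost sure convergence theorem for global minimizers of the smoothing sample average approximation, without compactness of the sample space.

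**Keywords:** stochastic mixed vector variational inequality; regularized gap function; compact approximation; sample average approximation; lower semicontinuity

**MSC:** 90C33; 90C15

## 1. Introduction

Fix a nonempty closed convex set $D\subseteq\mathbb R^n$ and a random vector $\xi$ with distribution $P$ and closed support $\Xi\subseteq\mathbb R^b$. Throughout the paper, the mappings
$$
\mathbb F_j:D\times\Xi\to\mathbb R^n,\qquad g_j:D\times\Xi\to\mathbb R\qquad(j=1,\dots,m)
$$
are assumed to be continuous. The stochastic mixed vector variational inequality problem (SMVVIP) asks for a point $x^*\in D$ such that, almost surely,
$$
\Big((y-x^*)^T\mathbb F_j(x^*,\xi)+g_j(y,\xi)-g_j(x^*,\xi)\Big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in D. \tag{1}
$$
One point seldom works for almost all realizations of $\xi$, so (1) is usually replaced by the minimization of a deterministic measure of its violation.

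Several such models have been built on the regularized gap function of Fukushima [1]. For scalar problems, Luo and Lin [2] minimized its expectation, which is the expected residual minimization (ERM) model, and in [3] they used compact approximation to handle noncompact sample spaces. Chen and Lin [4] minimized its conditional value at risk (CVaR), and Yang et al. [5] combined the two criteria. Zhao et al. [6] carried the ERM model over to vector problems. For the smoothing sample average approximation (SAA) of a related residual model, see Chen et al. [7].

Luo, Du and Zhang [8] introduced the bi-criteria model for (1), with continuously differentiable data, and gave two convergence theorems. The first [8, Theorem 3] treats the smoothing SAA when $\Xi$ is compact. The second [8, Theorem 4], their main convergence result, treats the compact approximation of a general $\Xi$ under Lipschitz and moment conditions (A1)–(A2). Its proof, the only one we know of in the literature, expresses the gap function through a proximal operator. It then estimates the resulting terms one by one to show that the truncated expectations converge along every convergent sequence of decisions. A minimization argument needs only the lower half of this convergence, and that half requires no estimates.

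The principle behind this observation is classical. Increasing lower semicontinuous functions epi-converge to their supremum, and epi-convergence carries minimizers to minimizers; see Rockafellar and Wets [9, Chapter 7]. Feinberg et al. [10] developed general parametric Fatou lemmas for varying measures and integrands. For sample averages, the device of taking infima over small balls goes back to Wald [11] and underlies epigraphical laws of large numbers; see Artstein and Wets [12] and Royset and Wets [13]. We claim no novelty for these ideas, and we invoke none of these theorems. Our point is that the model of [8] admits a direct proof along these lines, with no regularity theory for the gap function.

The paper contains the following results.

- We prove the main theorem of [8] from Fatou's lemma alone, for continuous data and without (A1)–(A2) (Theorem 2). The complete proof consists of Lemma 1 and one further paragraph.
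- We prove the SAA theorem of [8] for continuous data and independent, identically distributed samples, without compactness of $\Xi$ (Theorem 1).
- We show that (A1)–(A2) make the objective finite (Proposition 1). An example shows that, without them, the two-sided convergence used in [8] can fail while Theorem 2 still applies.

As for notation, $\|\cdot\|$ is the Euclidean norm, $[t]_+=\max\{t,0\}$, $\mathbf 1_A$ is the indicator of a set $A$, and $\Lambda=\{\lambda\in\mathbb R^m_+\mid\sum_j\lambda_j=1\}$. The symbol $\mathbb E$ denotes integration over $\Xi$ with respect to $P$, and "w.p.1" means "with probability one". Nonnegative functions and their integrals may equal $+\infty$, with $0\cdot(+\infty)=0$.

## 2. Preliminaries

**Definition 1.** A function $f$ from a metric space to $(-\infty,+\infty]$ is *lower semicontinuous* (lsc) if $f(z)\le\liminf_k f(z^k)$ whenever $z^k\to z$. Equivalently, every set $\{f\le t\}$, $t\in\mathbb R$, is closed.

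In particular, a supremum of continuous functions is lsc. An lsc function is Borel measurable and attains its infimum on every nonempty compact set. Beyond these facts, we use two textbook results [14].

**Fatou's lemma.** If $\psi_k:\Xi\to[0,+\infty]$ are Borel functions, then
$$
\mathbb E\big[\liminf_k\psi_k\big]\le\liminf_k\mathbb E[\psi_k].
$$

**Strong law of large numbers.** Let $\xi_1,\xi_2,\dots$ be independent with distribution $P$, and let $N_k\to\infty$ be positive integers. For each Borel function $\psi:\Xi\to[0,+\infty]$,
$$
\mathbb E_k[\psi]:=\frac1{N_k}\sum_{i=1}^{N_k}\psi(\xi_i)\longrightarrow\mathbb E[\psi]\qquad\text{w.p.1}. \tag{2}
$$
The case $\mathbb E[\psi]=+\infty$ follows from the integrable case applied to $\min\{\psi,M\}$, $M=1,2,\dots$. The strong law is needed only in Section 4.1.

## 3. The Bi-Criteria Model and Its Integrand

We first recall the model of [8]. Fix $\alpha>0$, a confidence level $\beta\in(0,1)$ and a weight $r\in[0,1]$, and put $c=r/(1-\beta)$. For $x,y\in D$, $\lambda\in\Lambda$ and $\xi\in\Xi$, let
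$$
q_y(x,\lambda,\xi)=\sum_{j=1}^m\lambda_j\Big((x-y)^T\mathbb F_j(x,\xi)+g_j(x,\xi)-g_j(y,\xi)\Big)-\frac\alpha2\|x-y\|^2 .
$$
The regularized gap function is
$$
h(x,\lambda,\xi)=\sup_{y\in D}q_y(x,\lambda,\xi). \tag{3}
$$
The model weights the expectation of $h$ by $1-r$ and its CVaR by $r$. Write $z=(x,\lambda,u)$ for a point of the closed set $S=D\times\Lambda\times\mathbb R$, and define
$$
\Phi(z,\xi)=(1-r)\,h(x,\lambda,\xi)+c\,[h(x,\lambda,\xi)-u]_+ .
$$
With CVaR in the form of Rockafellar and Uryasev [15], the model [8, (25)] reads
$$
\min_{z\in S}\ \theta(z):=ru+\mathbb E[\Phi(z,\xi)]. \tag{4}
$$

The following lemma is all that the convergence proofs need to know about $\Phi$.

**Lemma 1.** *The function $\Phi$ is nonnegative and lsc on $S\times\Xi$.*

**Proof.** The choice $y=x$ in (3) gives $h\ge0$, and hence $\Phi\ge0$. The map $t\mapsto(1-r)t+c[t-u]_+$ is continuous, nondecreasing and unbounded above, so it commutes with the supremum in (3):
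$$
\Phi(z,\xi)=\sup_{y\in D}\Big\{(1-r)\,q_y(x,\lambda,\xi)+c\,[q_y(x,\lambda,\xi)-u]_+\Big\}.
$$
This is a supremum of continuous functions of $(z,\xi)$. $\square$

Thus $\theta$ is well defined, with values in $(-\infty,+\infty]$.

Next, we recall the smoothing SAA problem [8, (28)]. Let $\phi(t,\epsilon)=\epsilon\ln(1+e^{t/\epsilon})$ be the smoothing function of [16], with $\phi(+\infty,\epsilon)=+\infty$. Given positive numbers $\epsilon_k\to0$ and samples as in (2), the problem is
$$
\min_{z\in S}\ \theta^k(z):=ru+\mathbb E_k\Big[(1-r)\,h(x,\lambda,\xi)+c\,\phi\big(h(x,\lambda,\xi)-u,\epsilon_k\big)\Big]. \tag{5}
$$
Taking logarithms in $e^{[t]_+/\epsilon}\le1+e^{t/\epsilon}\le2e^{[t]_+/\epsilon}$ shows that
$$
ru+\mathbb E_k[\Phi(z,\xi)]\le\theta^k(z)\le ru+\mathbb E_k[\Phi(z,\xi)]+c\,\epsilon_k\ln2 . \tag{6}
$$

## 4. Convergence Analysis

Section 4.1 deals with sampling and Section 4.2 with compact approximation. The two subsections are independent of each other.

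### 4.1. Global Minimizers of the Smoothing SAA Problem

**Theorem 1.** *Let $\mathbb F_j$ and $g_j$ be continuous, let the samples be as in (2), and let $\epsilon_k\to0$. Then, w.p.1, every accumulation point of every sequence of global minimizers $z^k$ of (5) is a global minimizer of (4).*

**Proof.** We follow Wald's argument [11]. Let $\mathcal B$ be the countable family of closed balls in $\mathbb R^{n+m+1}$ that meet $S$ and have rational center and positive rational radius. For $B\in\mathcal B$, set
$$
\psi_B(\xi)=\min_{z\in B\cap S}\Phi(z,\xi)\ge0 .
$$
The set $\{\psi_B\le t\}$ is the projection onto $\Xi$ of the closed set $\{\Phi\le t\}\cap((B\cap S)\times\Xi)$. It is closed because $B\cap S$ is compact, so $\psi_B$ is a Borel function. Choose also points $w^p\in S$ with $\theta(w^p)\to\inf_S\theta$. With probability one, (2) holds simultaneously for the countably many functions $\psi_B$ and $\Phi(w^p,\cdot)$. Fix a sample path on which it does.

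Suppose that $z^k=(x^k,\lambda^k,u^k)\to\bar z=(\bar x,\bar\lambda,\bar u)$ along a subsequence. Then $\bar z\in S$. If $B\in\mathcal B$ has $\bar z$ in its interior, then $z^k\in B$ for all large $k$ in the subsequence. For these $k$, (6) and the minimality of $z^k$ give
$$
ru^k+\mathbb E_k[\psi_B]\le\theta^k(z^k)\le\theta^k(w^p).
$$
By (2) and (6), the right side tends to $\theta(w^p)$. Letting $k\to\infty$ and then $p\to\infty$, we obtain
$$
r\bar u+\mathbb E[\psi_B]\le\inf_S\theta .
$$
Now take such balls $B_1,B_2,\dots$ with radii tending to zero. Since $\Phi$ is lsc, $\Phi(\bar z,\xi)\le\liminf_i\psi_{B_i}(\xi)$ for every $\xi$. Fatou's lemma then yields $\theta(\bar z)\le\inf_S\theta$. $\square$

**Remark 1.** For compact $\Xi$ and continuously differentiable data, this is [8, Theorem 3]. The proof in [8] applies the strong law at the accumulation point, which itself depends on the sample. Here the strong law is applied only to a countable family fixed in advance.

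### 4.2. Global Minimizers of the Compact Approximation Problem

For $\nu>0$, let $\Xi_\nu=\{\xi\in\Xi\mid\|\xi\|\le\nu\}$. The compact approximation problem [8, (40)] is
$$
\min_{z\in S}\ \theta_\nu(z):=ru+\mathbb E\big[\mathbf 1_{\Xi_\nu}(\xi)\,\Phi(z,\xi)\big]. \tag{7}
$$
Below, $\nu$ runs through any sequence tending to $+\infty$. We can now prove the main theorem.

**Theorem 2.** *Let $\mathbb F_j$ and $g_j$ be continuous. For each $\nu$, let $z^\nu=(x^\nu,\lambda^\nu,u^\nu)$ be a global minimizer of (7). Then every accumulation point $\tilde z=(\tilde x,\tilde\lambda,\tilde u)$ of $\{z^\nu\}$ is a global minimizer of (4).*

**Proof.** Pass to a subsequence with $z^\nu\to\tilde z$; then $\tilde z\in S$. Each $\xi\in\Xi$ belongs to $\Xi_\nu$ as soon as $\nu\ge\|\xi\|$, so Lemma 1 gives
$$
\Phi(\tilde z,\xi)\le\liminf_\nu\mathbf 1_{\Xi_\nu}(\xi)\,\Phi(z^\nu,\xi).
$$
Hence, for every $z\in S$,
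$$
\theta(\tilde z)\le\liminf_\nu\theta_\nu(z^\nu)\le\liminf_\nu\theta_\nu(z)\le\theta(z). \tag{8}
$$
The first inequality is Fatou's lemma together with $u^\nu\to\tilde u$. The second is the minimality of $z^\nu$. The third holds because $\Phi\ge0$. $\square$

Problems (4) and (7) involve no sampling, so the qualifier "w.p.1" in [8, Theorem 4] is unnecessary. That theorem also imposes the following conditions, where $g=(g_1,\dots,g_m)$.

**(A1)** For each $j$, there are $\kappa_j\in L^2(P)$ and $\check x_j\in D$ such that $\|\mathbb F_j(\check x_j,\cdot)\|\in L^2(P)$ and
$$\|\mathbb F_j(y,\xi)-\mathbb F_j(x,\xi)\|\le\kappa_j(\xi)\|y-x\|,\qquad\forall x,y\in D.$$

**(A2)** There are $\delta\in L^2(P)$ and $\acute x\in D$ such that $\|g(\acute x,\cdot)\|\in L^1(P)$ and
$$\|g(y,\xi)-g(x,\xi)\|\le\delta(\xi)\|y-x\|,\qquad\forall x,y\in D.$$

Theorem 2 does not use them, and therefore contains [8, Theorem 4]. They do exclude the degenerate case $\theta\equiv+\infty$, as shown in [8, Lemma 1]. For completeness, we give a direct proof.

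**Proposition 1.** *Under (A1)–(A2), $\theta$ is finite on $S$.*

**Proof.** Fix $z=(x,\lambda,u)\in S$. The function
$$
M(\xi)=\delta(\xi)+\sum_{j=1}^m\Big(\|\mathbb F_j(\check x_j,\xi)\|+\kappa_j(\xi)\|x-\check x_j\|\Big)
$$
belongs to $L^2(P)$. For every $y\in D$,
$$
q_y(x,\lambda,\xi)\le M(\xi)\|x-y\|-\frac\alpha2\|x-y\|^2\le\frac{M(\xi)^2}{2\alpha}.
$$
Thus $h(x,\lambda,\cdot)$ is integrable, and so is $\Phi(z,\cdot)\le(1-r+c)\,h(x,\lambda,\cdot)+c|u|$. $\square$

**Remark 2.** The last two inequalities in (8) also occur in [8, (63)]. The simplification lies in the first one, which replaces Lemma 2 of [8] and the estimates (41)–(62) there. The proximal operator, the attainment of the supremum in (3), and the convexity and differentiability of the data all drop out of the argument.

The central step in [8] is the statement that $\mathbb E[\mathbf 1_{\Xi_\nu}h(x^\nu,\lambda^\nu,\xi)]\to\mathbb E[h(\tilde x,\tilde\lambda,\xi)]$ whenever $(x^\nu,\lambda^\nu)\to(\tilde x,\tilde\lambda)$. This can fail in the setting of Theorem 2, even for smooth data and finite $\theta$.

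**Example 1.** Take $n=m=1$, $D=\mathbb R$, $g_1=0$, $\alpha=1/2$ and $r=0$. Let $\xi$ have density $e^{-\xi}$ on $[0,\infty)$, and let
$$
\mathbb F_1(x,\xi)=x\,e^{(1-x^2)\xi/2}.
$$
Then $h=\mathbb F_1^2$, and both objectives depend only on $x$:
$$
\theta_\nu(x)=\int_0^\nu x^2e^{-x^2\xi}\,d\xi=1-e^{-\nu x^2},\qquad
\theta(x)=\begin{cases}0,&x=0,\\1,&x\ne0.\end{cases}
$$
All these functions are minimized exactly at $x=0$, in agreement with Theorem 2. However, $\nu^{-1/2}\to0$, while $\theta_\nu(\nu^{-1/2})=1-e^{-1}$ does not tend to $\theta(0)$. Condition (A1) fails here, because it would force $\kappa_1(\xi)\ge e^{\xi/2}$.

## 5. Conclusions

For continuous data, the integrand of the bi-criteria model is nonnegative and lower semicontinuous. Given this, the main convergence theorem of Luo, Du and Zhang reduces to the chain of inequalities (8), and its Lipschitz and moment conditions can be dropped. With the strong law of large numbers, the same property gives their SAA theorem for independent, identically distributed samples on a sample space that need not be compact. Like the original theorems, ours concern accumulation points of global minimizers. They do not assert that such points exist, and they do not address stationary points.
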